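# Algorithm for Exact Chance Constrained Linear Assignment with a Nearly Instance-Optimal Number of Calls

Claude

*Autonomous unpublished manuscript*

***Abstract*— Chance constrained assignment with independent Gaussian payoffs is usually solved by calling an ordinary assignment solver at many levels of risk aversion. We study how many calls are needed, assuming positive variances and a confidence level $p\in(1/2,1)$. We show that a simple exact algorithm is within a factor $O(\log\log R)$, on every instance, of every exact method that sees the instance only through such calls. Here $R$ is the ratio of the known upper and lower bounds on the standard deviation of the team payoff. No deterministic method of this kind has a factor of smaller order. We then prove that, for every instance, the number of calls is polynomial in the input size and in $1/\delta$ outside a set of confidence levels of measure $\delta$. For fixed $\delta$ and $R$ it is logarithmic in the number of extreme points that enumeration would list. Finally, for $n$ robots with independent uniformly random means and variances and any fixed $p$, the expected number of calls is $\Theta(\log n)$, while the enumeration methods need $\Omega(n^{1/5})$ calls with high probability.**

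## I. INTRODUCTION

A team of $n$ robots has to be matched to $n$ tasks, and the payoff of each robot for each task is an independent Gaussian variable. The chance constrained linear assignment problem (CC-LAP) is the following: *given a confidence level $p$, find the assignment that maximizes the team payoff that can be promised with probability $p$.* The objective is nonlinear, but the risk-averse problem (RA-LAP), which maximizes the mean minus $\lambda$ times the variance, is an ordinary assignment problem. The cost of an algorithm for CC-LAP is therefore measured by its number of calls to RA-LAP.

The exact method of Nikolova et al. [2], [3] lists the $T$ extreme points that solve RA-LAP as $\lambda$ varies. Yang and Chakraborty [1] list only those below a computable threshold on $\lambda$. They report large savings on random data and ask for a theoretical bound on the number of calls. The obstacle is that $T$ can be as large as $n^{\Omega(\log n)}$, by a construction of Carstensen (see [4]).

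We ask how many calls the problem itself requires. Each call proves that no better assignment has its standard deviation in a certain interval. Every exact method that relies only on calls must cover all possible standard deviations by such intervals. Let $\kappa$ be the size of the smallest cover. Let $R$ be the ratio of the known upper and lower bounds on the standard deviation, and put $V=1+\ln R$. We analyze the algorithm that always calls where the current upper bound on the objective is highest, and prove three results.

1. *Every instance, every $p$* (Theorem 1). The algorithm makes at most $\kappa\,(9+\log_2(1+2\log_2R/\kappa))$ calls. Its competitive ratio is thus $O(\log\log R)$, the best possible order for deterministic methods that rely only on calls.
2. *Every instance, most $p$* (Theorem 2). Outside a set of $p$ of measure $\delta$, it makes $O(\sqrt{V/\delta}\,(\log(2T/\delta)+\sqrt V))$ calls. Since $T\le n!$, this is polynomial. For bounded $R$ and $T\ge1/\delta$ the bound is tight for such methods.
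3. *The random instances of [1], fixed $p$* (Theorem 3). It makes $\Theta(\log n)$ calls in expectation, which is optimal for such methods. The two enumeration methods make $\Omega(n^{1/5})$ calls with high probability.

By the second result, a user who raises the confidence level by a small random amount obtains an exact optimum at the new level in expected polynomial time, whatever the data. We do not give a worst-case polynomial algorithm for a prescribed $p$, and our lower bounds do not apply to algorithms that inspect the payoff matrix directly.

### A. Other Related Work

Approximation schemes for the version with nonnegative costs are given in [3], [8]. Polynomial bounds for exact solution are known under smoothed analysis [2], [5], [6], [7]. Those analyses perturb whole coefficient vectors and bound the number of all extreme or Pareto-optimal points. Theorem 2 leaves the coefficients unchanged, perturbs one number, and depends on $T$ only through its logarithm.

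Several ingredients are classical. The link between the two formulations goes back to Ishii et al. [9]. Lim et al. [10] prune the parametric search with bounds obtained from earlier calls. Our rule for the next call is a form of outer approximation [11], and is the analogue of Piyavskii's method for Lipschitz functions [12].

The comparison with a smallest cover is modeled on the analysis of that method for approximate optimization by Hansen, Jaumard and Lu [13]. Daskalakis et al. [14] study competitive ratios for a different task, the approximation of an entire trade-off curve. Lemma 7 uses the Hardy–Littlewood covering argument. Lemma 8 uses the expansion and truncation arguments for random assignment found in [15], [16].

## II. FORMULATIONS AND CERTIFICATES OF OPTIMALITY

### A. Chance Constrained Linear Assignment Problem

The payoff of robot $i$ for task $j$ has mean $\mu_{ij}$ and variance $\sigma_{ij}^2>0$. Let $X$ be the set of assignments, and let $\mu(x)$ and $\sigma(x)$ be the mean and standard deviation of the total payoff of $x\in X$. For $p\in(1/2,1)$, let $C>0$ be the $p$-quantile of the standard normal law. CC-LAP is the problem

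$$y^*=\max_{x\in X}y(x),\qquad y(x)=\mu(x)-C\sigma(x).\tag{1}$$

We write $x^*$ for an optimal solution and $\sigma^*=\sigma(x^*)$. Every $\sigma(x)$ lies in the *range* $[\sigma_-,\sigma_+]$, where $\sigma_-^2=\sum_i\min_j\sigma_{ij}^2$ and $\sigma_+^2=\sum_i\max_j\sigma_{ij}^2$. We put $R=\sigma_+/\sigma_-$ and $V=1+\ln R$.

In Sections II and III, an *instance* is any finite set $X$ with values $\mu(x)\in\mathbb R$ and $\sigma(x)\in[\sigma_-,\sigma_+]$, where $\sigma_->0$. The results therefore also apply to paths, trees and other feasible sets, with costs treated as negative payoffs. Constants hidden by $O(\cdot)$ in these two sections are absolute.

### B. Risk-Averse Linear Assignment Problem

For $\lambda\ge0$, RA-LAP is the problem

$$Q(\lambda)=\max_{x\in X}\ \mu(x)-\lambda\sigma(x)^2.\tag{2}$$

A *call* at $\lambda$ returns a maximizer, its *answer*, together with its mean and variance. The function $Q$ is convex and piecewise linear, so the variance of the answer is nonincreasing in $\lambda$. We denote the number of linear pieces of $Q$ on $[0,\infty)$ by $T$.

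A *black-box algorithm* is given $C$ and the range, learns about $X$ only through calls, and outputs one of the answers it has received. Its output must be optimal on every instance. It may be randomized, provided that it never errs.

### C. Connection between Calls and Certificates

We index a call by its *center* $s=C/(2\lambda)\in(0,\infty]$ and define

$$U_s(\sigma)=Q(\lambda)+\lambda\sigma^2-C\sigma .$$

**Lemma 1:** Every $x\in X$ satisfies $y(x)\le U_s(\sigma(x))$. For finite $s$,

$$U_s(\sigma)=y^*+\frac{C}{2s}\Big[(\sigma-s)^2-r(s)^2\Big],\tag{3}$$

where $r(s)\ge0$ is given by

$$r(s)^2=\min_{x\in X}\Big[(\sigma(x)-s)^2+\frac{2s}{C}\big(y^*-y(x)\big)\Big].\tag{4}$$

The minimizers in (4) are exactly the maximizers in (2).

*Proof:* The first statement is $\mu(x)-\lambda\sigma(x)^2\le Q(\lambda)$. Since $C=2\lambda s$,

$$\mu(x)-\lambda\sigma(x)^2=y(x)-\lambda(\sigma(x)-s)^2+\lambda s^2,\qquad \lambda\sigma^2-C\sigma=\lambda(\sigma-s)^2-\lambda s^2 .$$

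Maximize the first expression over $x$ and add the second. ■

In particular $r(\sigma^*)=0$. So every answer at $\lambda^*=C/(2\sigma^*)$ is optimal for CC-LAP and has standard deviation $\sigma^*$, and $\lambda^*$ is not a breakpoint of $Q$. Moreover,

$$y^*=\max_{s\in[\sigma_-,\sigma_+]}U_s(s),\qquad U_s(s)=Q\big(C/(2s)\big)-Cs/2.\tag{5}$$

We say that $s$ *covers* $\sigma$ if $U_s(\sigma)\le y^*$. For finite $s$ this means $|\sigma-s|\le r(s)$. A *certificate* is a set of centers that together cover the range, and $\kappa$ is the least size of a certificate.

**Lemma 2:** Every black-box algorithm makes at least $\kappa$ calls. Also, $\kappa\le T+1$.

*Proof:* Suppose that the algorithm stops while some $\sigma$ in the range has $U_s(\sigma)>y^*$ for all centers $s$ that it used. Add to $X$ a solution with standard deviation $\sigma$ whose objective value is above $y^*$ and below all these numbers $U_s(\sigma)$. The new solution is strictly worse than the answer at each call. The same run is therefore possible on the enlarged instance, where its output is wrong.

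For the second statement, fix $\sigma$ in the range. The function $\lambda\mapsto Q(\lambda)+\lambda\sigma^2-C\sigma$ is at most $y^*$ at $\lambda=C/(2\sigma)$. Its minimum over $[C/(2\sigma_+),C/(2\sigma_-)]$ is attained at an endpoint or at a breakpoint of $Q$. These at most $T+1$ values of $\lambda$ give a certificate. ■

**Lemma 3:** If the center $c$ covers $u>0$ and $s$ lies between $u$ and $c$, then $s$ covers $u$.

*Proof:* Let $\lambda$ and $\lambda_c$ correspond to $s$ and $c$. Let $x$ be an answer at $s$, and put $\tau=\sigma(x)$. If $(\lambda-\lambda_c)(u^2-\tau^2)\le0$, then

$$U_s(u)=\mu(x)+\lambda(u^2-\tau^2)-Cu\le\mu(x)+\lambda_c(u^2-\tau^2)-Cu\le U_c(u)\le y^* .$$

Otherwise $\tau<u\le s$ or $s\le u<\tau$. In both cases $|u-s|\le|\tau-s|\le r(s)$ by (4). ■

Consequently, a smallest cover of any closed interval can be chosen with its centers in that interval: move each outside center to the nearest endpoint.

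## III. ALGORITHM AND ITS NUMBER OF CALLS

The algorithm keeps the best solution found so far and the minimum $U$ of the bounds $U_s$ obtained so far.

> **Algorithm 1** Call where the upper bound is highest
>
> Input: $C,\sigma_-,\sigma_+$ and a solver for RA-LAP.
>
> Output: an optimal solution $\hat x$ of CC-LAP.
>
> 1. Set $U\equiv+\infty$ and $\hat y=-\infty$.
> 2. Let $s$ maximize $U$ on $[\sigma_-,\sigma_+]$. If $U(s)\le\hat y$, return $\hat x$.
> 3. Solve RA-LAP with $\lambda=C/(2s)$, and let $x$ be the answer.
> 4. If $y(x)>\hat y$, set $\hat x=x$ and $\hat y=y(x)$.
> 5. Replace $U$ by $\min(U,U_s)$ and go to Line 2.

Each $U_s$ is convex, and the difference of two of them is linear in $\sigma^2$. So Line 2 only has to examine the two endpoints and the pairwise crossings, which are given by square roots.

At all times $\max U\ge U(\sigma^*)\ge y^*$, so the output is optimal. For the same reason, if the center $s'$ is used after the center $s$, then $U_s(s')\ge y^*$. Hence

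$$|s'-s|\ge r(s)\quad\text{and}\quad s'\ne s.\tag{6}$$

The second assertion needs an argument only when $r(s)=0$. In that case the answer at $s$ is optimal, so $U_s(s')>\hat y=y^*=U_s(s)$.

### A. Comparison with the Best Possible Algorithm

We first show that $U$ rises well above $y^*$ inside any stretch that has not yet been explored.

**Lemma 4:** Suppose that at some moment $u<v$ satisfy $U(u),U(v)\ge y^*$, and no center used so far lies in $(u,v)$. Then

$$U(\sqrt{uv})\ge y^*+\tfrac C2(\sqrt v-\sqrt u)^2 .$$

*Proof:* Put $w=\sqrt{uv}$. For a center $s\le u$,

$$U_s(w)-U_s(u)=C(w-u)\Big(\frac{w+u}{2s}-1\Big)\ge\frac{C(w-u)^2}{2u}.$$

For a center $s\ge v$,

$$U_s(w)-U_s(v)=C(v-w)\Big(1-\frac{v+w}{2s}\Big)\ge\frac{C(v-w)^2}{2v}.$$

Both right-hand sides equal $\frac C2(\sqrt v-\sqrt u)^2$. ■

**Lemma 5:** Let $[\ell,h]$ be a subinterval of the range that is covered by one center $c\in[\ell,h]$. Then Algorithm 1 uses at most $9+\log_2(1+\log_2(h/\ell))$ centers in $[\ell,h]$.

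*Proof:* By (6), each of $\ell$ and $h$ is used at most once. We treat the two sides of $c$ separately.

*Centers in $(\ell,c]$.* Let $s_1,\dots,s_k$ be the first $k$ of them, in order of use. By Lemma 3, $r(s_i)\ge s_i-\ell$. So (6) gives $s_{i+1}-\ell\ge2(s_i-\ell)$. The sequence is therefore increasing, and for $1<i<k$,

$$s_k-s_i\ge(2^{k-i}-1)(s_i-s_{i-1}).\tag{7}$$

Consider the moment at which $s_i$ is chosen. No earlier center lies in $(s_i,s_k)$. Both $U(s_i)$ and $U(s_k)$ are at least $y^*$, because $U$ only decreases with time. Since $s_i$ maximizes $U$, Lemma 4 and (3) give

$$\frac C2(\sqrt{s_k}-\sqrt{s_i})^2\le U(s_i)-y^*\le U_{s_{i-1}}(s_i)-y^*\le\frac{C(s_i-s_{i-1})^2}{2s_{i-1}}.\tag{8}$$

Put $w_i=\sqrt{s_i/s_k}$. Then (8) reads $w_{i-1}(1-w_i)\le w_i^2-w_{i-1}^2$. It follows that

$$w_{i-1}\le w_i^2+w_iw_{i-1}-w_{i-1}^2\le\tfrac54w_i^2 .$$

Combining (8) with (7), we also get $(2^{k-i}-1)w_{i-1}\le1+w_i\le2$.

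Suppose that $k\ge5$. The choice $i=k-3$ gives $w_{k-4}\le2/7$. The numbers $z_i=\frac54w_i$ then satisfy $z_{k-4}<1/2$ and $z_{i-1}\le z_i^2$. Hence $w_1\le2^{-2^{k-5}}$, and $h/\ell\ge w_1^{-2}\ge2^{2^{k-4}}$. In all cases, therefore, $k\le4+\log_2(1+\log_2(h/\ell))$.

*Centers in $(c,h)$.* Suppose that there are at least four, and let $s_1,\dots,s_4$ be the first four. Now $r(s_i)\ge h-s_i$, so $h-s_{i+1}\ge2(h-s_i)$. The sequence is decreasing, and $s_2-s_4\ge3(s_1-s_2)$. The argument for (8), applied when $s_2$ is chosen, gives $\sqrt{s_1}(\sqrt{s_2}-\sqrt{s_4})\le s_1-s_2$. This implies $s_2-s_4\le2(s_1-s_2)$, a contradiction. So there are at most three such centers.

Adding the three counts proves the lemma. ■

**Theorem 1:** On every instance and for every $C>0$, Algorithm 1 returns an optimal solution after $N$ calls, where

$$N\le\kappa\Big(9+\log_2\Big(1+\frac{2\log_2R}{\kappa}\Big)\Big)\le9\kappa+3\log_2R.\tag{9}$$

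In particular, $N$ is at most $9+\log_2(1+2\log_2R)$ times the number of calls made by any black-box algorithm on the same instance.

*Proof:* Take a smallest certificate with centers in the range, and let $[\ell_j,h_j]$ be the part of the range covered by its $j$th center. Among three intervals with a common point, one is contained in the union of the other two. By minimality, each point lies in at most two of the intervals, so $\sum_j\log_2(h_j/\ell_j)\le2\log_2R$.

Sum Lemma 5 over $j$ and use concavity of the logarithm. The second inequality in (9) follows from $\log_2(1+z)\le1.5z$. The last statement follows from Lemma 2. ■

The dependence on $R$ cannot be removed.

**Claim 1:** For every $R\ge16$ and every deterministic black-box algorithm, there is an instance with range $[1,R]$, $C=1$ and $\kappa\le3$ on which the algorithm makes at least $\lfloor\log_4\log_2R\rfloor$ calls.

*Proof:* Describe a solution by the pair $(a,\sigma)$ with $a=-\mu$. A call with center $s$ minimizes $a+\sigma^2/(2s)$. An adversary keeps a window $[L,H]$, initially $[1,R]$, with two properties:

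- Every solution created so far has $\max(a,\sigma)\ge H$.
- Any solution with $a,\sigma\ge L$ is strictly worse than the answer at every past call.

On a call with center $s$, the adversary puts $G=\sqrt{LH}$ and creates one solution.

- If $s\ge G$, it creates $(L,\sqrt{LG})$, whose value at this call is below $2L$. The new window is $[2L,\sqrt{LG}]$.
- If $s<G$, it creates $(H,L)$, whose value at this call is below $4GH/(2s)$. The new window is $[2\sqrt{GH},H]$.

It answers with the best solution created so far. Past answers remain valid, both properties are preserved, and $\log_2(H/L)+4/3$ is divided by $4$. After at most $\lfloor\log_4\log_2R\rfloor-1$ calls we still have $H\ge4L$. The adversary then adds $x^*=(L,L)$. This is the unique optimum, with $y^*=-2L$, and it has not been returned. So another call is needed.

On the final instance, $x^*$ is the answer at the centers $L/2$ and $3L/2$. By (4) they cover $(0,2L]$. The call at $\lambda=0$ covers $[2L,\infty)$ because $Q(0)\le0$. Thus $\kappa\le3$. ■

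### B. Every Instance Is Easy at Most Confidence Levels

We now fix the instance and let $t=\ln C$ vary. Choose an optimal solution for each $t$, and let $g(t)=-\ln\sigma^*$ for that solution. Comparing the optima for two values of $C$ shows that $g$ is a nondecreasing step function. Its total increase is at most $V$.

For $M\ge1$, we call $t$ *$M$-regular* if $|g(t')-g(t)|\le M|t'-t|$ for all $t'$. At a regular $t$, centers far from $\sigma^*$ cover long intervals.

**Lemma 6:** Let $t$ be $M$-regular and let $s=\sigma^*e^d$ with $d\neq0$. Then

$$\frac{r(s)}s\ \ge\ \begin{cases}|d|/(8\sqrt M), & |d|\le1,\\[2pt] \frac18\min\big(1,\sqrt{|d|/M}\big), & |d|\ge1.\end{cases}$$

*Proof:* Put $\eta=\min(|d|,1)/4$ and $h=\min(1,|d|/(2M))$. We bound the expression in (4) for each $x$. If $|\ln(\sigma(x)/s)|\ge\eta$, its first term is at least $(s\eta/2)^2$.

Otherwise, let $C'=Ce^{-h}$ if $d>0$ and $C'=Ce^h$ if $d<0$. Let $x'$ be the chosen optimum for $C'$. Since $x'$ is at least as good as $x$ at $C'$,

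$$y^*-y(x)\ge y(x')-y(x)\ge(C-C')\big(\sigma(x)-\sigma(x')\big).$$

Regularity gives $|\ln(\sigma(x')/\sigma^*)|\le|d|/2$. Hence $\sigma(x')\le se^{-2\eta}$ if $d>0$, and $\sigma(x')\ge se^{2\eta}$ if $d<0$. In both cases the two factors on the right have the same sign, with magnitudes at least $Ch/2$ and $s\eta/2$. The second term in (4) is then at least $s^2h\eta/2$.

Therefore $r(s)/s\ge\frac12\min(\eta,\sqrt{\eta h})$, which implies the stated bounds. ■

**Lemma 7:** Let $M\ge1$ and $0<\varepsilon\le1$. Outside a set of $t\in\mathbb R$ of Lebesgue measure at most $2V/M+4T\varepsilon$,

$$\kappa=O\Big(\sqrt M\big(\log(2/\varepsilon)+\sqrt V\big)+V\Big).$$

*Proof:* First exclude the $t$ that are not $M$-regular. Apart from the finitely many jumps of $g$, each of them lies in an open interval $I$ on which $g$ increases by more than $M|I|$. A compact set of such points is covered by finitely many of these intervals, with no point in three of them. The excluded set therefore has measure at most $2V/M$.

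Next, each linear piece of $Q$ has slope $-\sigma^2$ for some $\sigma$, and at most two endpoints $\lambda_b\in(0,\infty)$. Exclude the $t$ within distance $\varepsilon$ of one of the resulting numbers $\ln(2\lambda_b\sigma)$. This removes measure at most $4T\varepsilon$.

Let $t$ be any remaining value, and write points of the range as $\sigma^*e^d$ with $|d|\le V$. The interval $[\lambda^*e^{-\varepsilon},\lambda^*e^{\varepsilon}]$ lies in the piece of $Q$ that belongs to $x^*$. By (4), the two centers $s=\sigma^*e^{\pm\varepsilon}$ have $r(s)=|s-\sigma^*|$. They cover $|d|\le\varepsilon$.

Divide the rest into shells $2^j\le|d|\le2^{j+1}$. A center with $r(s)/s\ge\rho$, where $\rho\le1/8$, covers every point within $\rho/2$ of it in the variable $d$. By Lemma 6, a shell with $j<0$ needs $O(\sqrt M)$ centers, and there are $O(\log(2/\varepsilon))$ such shells. A shell with $j\ge0$ needs $O(2^j+\sqrt{2^jM})$ centers, and these numbers sum to $O(V+\sqrt{VM})$. ■

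**Theorem 2:** For every instance and every $0<\delta\le1$, Algorithm 1 makes

$$O\Big(\sqrt{V/\delta}\,\big(\log(2T/\delta)+\sqrt V\big)\Big)\tag{10}$$

calls for all $p\in(1/2,1)$ outside a set of measure at most $\delta$, which depends on the instance. The bound (10) also holds in expectation when $p$ is uniform on any subinterval of length $\delta$. Both statements remain true with $\ln C$ in place of $p$.

*Proof:* Apply Lemma 7 with $M=4V/\delta$ and $\varepsilon=\delta/(8T)$, and then apply (9). This proves the first statement for $t=\ln C$. It transfers to $p$ because $dp/dt=Ce^{-C^2/2}/\sqrt{2\pi}<1$.

Let $B(\delta)$ denote the bound (10), including its constant. For a uniform parameter on an interval of length $\delta$, the first statement gives $\mathbb P(N>B(u\delta))\le u$ for $0<u\le1$. Hence $\mathbb EN\le\int_0^1B(u\delta)\,du=O(B(\delta))$. ■

For fixed $\delta$ and $R$, this gives $O(n\log n)$ calls for assignment with arbitrary real data. It gives $O(\log^2n)$ calls for shortest paths with nonnegative mean lengths, where $T\le n^{O(\log n)}$ by Gusfield's bound (see [4]). For assignment with integer variances in $[1,W]$ we have $T\le nW$ and $R\le\sqrt W$, so $O(\log^{3/2}(nW))$ calls suffice for fixed $\delta$.

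The next claim shows that (10) is tight when $R=2$ and $T\ge1/\delta$. With $\delta=T^{-2}$ it also shows that $\Omega(T)$ calls can be necessary at exceptional confidence levels.

**Claim 2:** For $T\ge2$ and $0<\delta\le1/16$, there is an instance with $T$ solutions and range $[1,2]$ such that, for all $C\in[1-\delta,1]$,

$$\kappa\ge\frac{1}{8\sqrt\delta}\ln\Big(1+\frac{(T-1)\sqrt\delta}{2}\Big).$$

These values of $C$ correspond to an interval of $p$ of length at least $\delta/5$.

*Proof:* Take standard deviations equally spaced in $[1,2]$, with spacing $h=1/(T-1)$, and means $\mu=\sigma-\delta(\sigma-1)^2/2$. Put $\sigma^\circ=1+(1-C)/\delta\in[1,2]$. The objective is a constant minus $\delta(\sigma-\sigma^\circ)^2/2$. For $s\in[1,2]$, using the solution nearest to $s$ in (4) gives

$$r(s)\le h+2\sqrt\delta\,(|s-\sigma^\circ|+h)\le w(s):=2h+2\sqrt\delta\,|s-\sigma^\circ| .$$

The function $w$ is $\frac12$-Lipschitz, so the integral of $1/w$ over the interval covered by $s$ is at most $4$. By Lemma 3 the centers may be taken in $[1,2]$. Hence $4\kappa\ge\int_0^{1/2}du/(2h+2\sqrt\delta\,u)$, which is the stated bound. The last statement holds because the normal density exceeds $1/5$ on $[0,1]$. ■

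Algorithm 1 uses real arithmetic with square roots. A cruder search gives expected polynomial time in the bit model.

**Claim 3:** Let a CC-LAP instance have integer means and positive integer variances of magnitude at most $W$. Let $C_0>0$ and $\delta\in(0,1]$ be rational. One can pick a random rational $C\in[C_0,(1+\delta)C_0]$ and compute an exact optimum for that $C$ in expected time polynomial in the input length and $1/\delta$.

*Proof:* We have $\lambda^*\in[C_0/(2nW),C_0]$. Cover this interval by $m=O(\log(2nW))$ consecutive intervals $[C_02^{-i-1},C_02^{-i}]$. Let $d\ge1$ be the least integer with $C_02^{-d}<(nW)^{-2}$. Choose $C=C_0(1+\delta j2^{-d})$ with $j$ uniform in $\{1,\dots,2^d\}$. Use a deterministic solver, and let $\sigma_\lambda$ be the standard deviation of its answer at $\lambda$.

For an interval $[\alpha,\beta]$, call at both endpoints. If its depth is less than $d$ and

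$$2\alpha\sigma_\beta\le C\le2\beta\sigma_\alpha ,$$

bisect it and recurse. After squaring, this is a rational test. Return the best answer found. Comparing two values of $y$ also reduces to rational tests by squaring twice.

An interval containing $\lambda^*$ passes the test, since $\sigma_\beta\le\sigma^*\le\sigma_\alpha$. Distinct breakpoints of $Q$ differ by at least $(nW)^{-2}$. So at depth $d$, one endpoint of such an interval is interior to the same piece as $\lambda^*$, and its answer is optimal.

The values of $\ln C$ that pass the test form an interval of length $l=\ln(\beta/\alpha)+\ln(\sigma_\alpha/\sigma_\beta)$. The test therefore succeeds with probability at most $2l/\delta+2^{-d}$. Over the at most $m2^d$ intervals of one depth, the lengths $l$ telescope to $O(m)$. The expected number of calls is $O(md/\delta)$, and all numbers have polynomial length. ■

## IV. RESULTS FOR RANDOMLY GENERATED INSTANCES

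In the experiments of [1], the means and variances are drawn uniformly from fixed intervals $[0,A]$ and $[0,B]$. We analyze this model with all draws independent, $p$ fixed and $n\to\infty$. Constants may now depend on $A$, $B$ and $p$. An event is *overwhelming* if it fails with probability $n^{-\omega(1)}$.

Subtract $A$ from all means and rescale. We may then assume that $\mu_{ij}=-a_{ij}$ and $\sigma_{ij}^2=b_{ij}$, with $(a_{ij},b_{ij})$ uniform on the unit square and $C$ a positive constant. In these units, $-y(x)$ is the *shortfall* of $x$ from the ideal payoff $nA$.

We use one published bound [6], [7]. For a subset of $\{0,1\}^m$ with one arbitrary objective and one linear objective whose coefficients are independent and uniform on $[0,1]$, the number of Pareto optima has second moment $m^{O(1)}$. Each piece of $Q$ comes from a Pareto optimum, so

$$\mathbb E\,T^2=n^{O(1)}.\tag{11}$$

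The map $(a,b)\mapsto(a/\theta,\theta b)$ preserves area, and it has the same effect on CC-LAP as multiplying $C$ by $\theta^{3/2}$. We will show that only pairs near the origin matter, so that a fixed confidence level behaves like a random one.

Put $\Lambda=[n^{-0.7},4C]$ and $\Gamma=n^{-0.44}$. The *truncated cost* of a pair at $\lambda$ is $\min(a_{ij}+\lambda b_{ij},\Gamma\sqrt\lambda)$.

**Lemma 8:** Let the pairs $(a_{ij},b_{ij})$ be independent and uniform on $[0,1/\theta]\times[0,\theta]$, where $1\le\theta\le n^{1/4}$. There is a number $K\in[\sqrt n/2,\,n^{0.56}]$, depending only on $n$, such that the following events are overwhelming, uniformly in $\theta$.

(a) The range is contained in $J=[1/2,n^{5/8}]$.

(b) For all $\lambda\in\Lambda$, $-Q(\lambda)$ is the minimum truncated cost of an assignment.

(c) For all $\lambda\in\Lambda$, $Q(\lambda)=-K\sqrt\lambda\,(1+O(n^{-0.4}))$.

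*Proof:* (a) Clearly $\sigma_+^2\le\theta n$. Each row has $\min_jb_{ij}\ge1/(2n)$ with probability at least $0.6$ for large $n$. By Chernoff's bound, it is overwhelming that at least half of the rows do. Then $\sigma_-^2\ge1/4$.

(b) Cover $\Lambda$ by $O(\log n)$ intervals $[\lambda_0,2\lambda_0]$ with $\lambda_0\in\Lambda$, and fix one of them. Put $q=n^{-0.9}$. Call a pair *cheap* if $a_{ij}\le\sqrt{q\lambda_0}$ and $b_{ij}\le\sqrt{q/\lambda_0}$. Pairs are cheap independently with probability $q$. A cheap pair costs at most $3\sqrt{q\lambda}$ for $\lambda\in[\lambda_0,2\lambda_0]$.

The probability that some $k$ robots have cheap pairs with fewer than $\min(2k,0.6n)$ tasks is at most $n^{3k}e^{-0.4nkq}$. The same holds with robots and tasks exchanged. So it is overwhelming that no such set exists for any $k\ge1$.

On this event, let $\pi$ minimize the truncated cost at $\lambda$. Draw an arc $i\to i'$ whenever $(i,\pi(i'))$ is cheap, and put $L=\lceil\log_2n\rceil$. From any robot $i$, walks of length $L$ reach at least $0.6n$ robots, both forwards and backwards. Hence $i$ lies on a directed cycle of length at most $2L$, possibly a loop.

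Reassigning along this cycle cannot lower the cost, and all costs are nonnegative. So the truncated cost of $(i,\pi(i))$ is at most $6L\sqrt{q\lambda}<\Gamma\sqrt\lambda$. No pair of $\pi$ is truncated, which proves (b).

(c) For $\lambda\in\Lambda$, the triangle $\{a,b\ge0:\ a+\lambda b<\Gamma\sqrt\lambda\}$ lies in $[0,1/\theta]\times[0,1]$. A truncated cost divided by $\sqrt\lambda$ therefore has distribution function $u^2/2$ for $0\le u<\Gamma$, and its law does not depend on $\lambda$ or $\theta$.

Let $Z$ be the optimal assignment value for these normalized costs, and let $K=\mathbb EZ$. Then $K\le n\Gamma$. Each row minimum is at least $n^{-1/2}$ with probability at least $1/2$, so $K\ge\sqrt n/2$.

Changing one row changes $Z$ by at most $\Gamma$. The bounded differences inequality [17] gives

$$\mathbb P(|Z-K|>n^{0.1})\le2\exp\big(-2n^{0.2}/(n\Gamma^2)\big)=2\exp(-2n^{0.08}).$$

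Apply this on a geometric grid in $\Lambda$ of ratio $1+1/n$, including both endpoints. Then use (b) and the monotonicity of $Q$. ■

**Theorem 3:** In the random model above, with $p\in(1/2,1)$ fixed:

(i) Algorithm 1 makes $O(\log n)$ calls in expectation.

(ii) With overwhelming probability, every black-box algorithm makes $\Omega(\log n)$ calls.

(iii) With overwhelming probability, the enumeration methods of [1] and [3] make $\Omega(n^{1/5})$ calls.

*Proof:* (i) Draw an auxiliary instance $(a',b')$ from the unit square. Independently draw $\ln\theta$ uniformly from $[0,\frac14\ln n]$. The *squeezed* instance $(a'/\theta,\theta b')$ has the law in Lemma 8. Couple the actual instance to it so that corresponding pairs agree whenever either lies in $[0,1/\theta]\times[0,1]$. This is possible because both densities equal $1$ there.

The actual and squeezed instances have identical truncated costs for all $\lambda\in\Lambda$. Let $\mathcal E$ be the overwhelming event that Lemma 8(a) and (b) hold for both. On $\mathcal E$ they have the same function $Q$ on $\Lambda$, and every center in $J$ has its parameter in $\Lambda$. By (5) they have the same $y^*$. By Lemma 3 they need the same number of centers to cover $J$.

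Undoing the squeeze replaces $C$ by $C\theta^{3/2}$ and $J$ by $J/\sqrt\theta\subset[1/n,n]$. So on $\mathcal E$ we have $\kappa\le\kappa'$, where $\kappa'$ is the certificate size of $(a',b')$ with range $[1/n,n]$ and parameter $C\theta^{3/2}$.

Fix any $(a',b')$ whose standard deviations lie in $[1/n,n]$, and let $T'$ be its number of pieces. For this range $V=1+2\ln n$, and $\ln(C\theta^{3/2})$ is uniform on an interval of length $\frac38\ln n\ge V/6\ge1$ for large $n$. For $0<u\le1$, apply Lemma 7 with $M=24/u$ and $\varepsilon=u/(8T')$. With probability at least $1-u$ over $\theta$,

$$\kappa'=O\big(u^{-1/2}(\log(2T'/u)+\sqrt V)+V\big).$$

Integrating over $u$ gives a conditional expectation of $O(\log T'+\log n)$. By (11) and Jensen's inequality, $\mathbb E\log T'=O(\log n)$. So (9) gives $\mathbb E[N\mathbf 1_{\mathcal E}]=O(\log n)$.

Outside $\mathcal E$ we use $N\le9(T+1)+3\log_2R$. The right side has second moment $n^{O(1)}$, by (11) and $R^2\le n/\min_jb_{1j}$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes $o(1)$.

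(ii) Define $s_0$ by $s_0^{3/2}=K/\sqrt{2C}$, so that $\Omega(n^{1/3})\le s_0\le O(n^{0.38})$. For $s=us_0\in J$, Lemma 8(c) gives

$$U_s(s)=-Cs_0\big(u^{-1/2}+u/2\big)\big(1+O(n^{-0.4})\big).$$

By (5),

$$y^*=-\tfrac32Cs_0\big(1+O(n^{-0.4})\big).\tag{12}$$

For $1\le u\le2$, equation (3) now gives

$$r(s)^2/s_0^2=(u-1)^2-(\sqrt u-1)^2+O(n^{-0.4})\le\tfrac56(u-1)^2+O(n^{-0.4}).$$

So $r(s)\le0.95(s-s_0)$ on the interval $I=[s_0(1+n^{-0.1}),2s_0]$. It is overwhelming that $\sigma_-\le n^{0.05}$ and $\sigma_+\ge\sqrt n/2$, and then $I$ lies in the range.

By Lemma 3, a smallest cover of $I$ can use centers in $I$. Such a center $s$ covers only points with $0.05\le(\sigma-s_0)/(s-s_0)\le2$. Hence $\kappa\ge\log_{40}n^{0.1}$, and Lemma 2 applies.

(iii) The threshold $\tilde\lambda$ of [1] satisfies $\tilde\lambda\tilde\sigma=C$, where $\tilde\sigma$ is the standard deviation of an answer at $\tilde\lambda$. Thus $\tilde\lambda\ge C/\sqrt n$. Both methods therefore find every piece of $Q$ in $[C/(2\sqrt n),C/\sqrt n]$, using at least one call for each. A linear function can match $K\sqrt\lambda$ to relative error $O(n^{-0.4})$ only on an $O(n^{-0.2})$ fraction of this interval. By Lemma 8(c), there are $\Omega(n^{0.2})$ pieces. ■

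Yang and Chakraborty also observed that the assignment $\tilde x$ found at their threshold is nearly optimal, and they left the reason open. Lemma 8 explains it for large $n$.

**Claim 4:** In the same model, the shortfall of $\tilde x$ divided by the optimal shortfall tends in probability to $2^{5/3}/3\approx1.058$. With overwhelming probability, the relative error of $\tilde x$ in the original payoff is $O(n^{-0.6})$.

*Proof:* By Lemma 8(a), $\tilde\lambda\in[C/\sqrt n,2C]$. Since $-\tilde\sigma^2$ is a subgradient of the convex function $Q$ at $\tilde\lambda$, Lemma 8(c) gives $\tilde\sigma^2\sim K/(2\sqrt{\tilde\lambda})$. Together with $\tilde\lambda\tilde\sigma=C$, this yields $\tilde\sigma\sim2^{-1/3}s_0$. Hence

$$-y(\tilde x)=-Q(\tilde\lambda)\sim2\tilde\lambda\tilde\sigma^2=2C\tilde\sigma\sim2^{2/3}Cs_0 .$$

Comparison with (12) gives the ratio. Both shortfalls are $O(n^{0.38})$, while the original payoff has order $n$. ■

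## V. CONCLUSION

For algorithms that use only risk-averse calls, the cost of solving CC-LAP exactly is governed by a one-dimensional covering number. Calling where the upper bound is highest attains that number up to a factor $O(\log\log R)$, which is the best order for deterministic algorithms. For bounded $R$, the covering number of every instance is logarithmic in the number of extreme points at most confidence levels. On the random instances of [1], its expectation is $\Theta(\log n)$ at every fixed confidence level.

Claim 2 shows that a black-box algorithm cannot avoid exceptional confidence levels. Any worst-case improvement on enumeration by more than a constant factor must therefore use the structure of the feasible set. We also leave open whether randomization improves the factor $\log\log R$, and whether similar guarantees hold with several chance constraints.

## REFERENCES

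[1] F. Yang and N. Chakraborty, "Algorithm for optimal chance constrained linear assignment," in *IEEE International Conference on Robotics and Automation*, 2017.

[2] E. Nikolova, J. A. Kelner, M. Brand, and M. Mitzenmacher, "Stochastic shortest paths via quasi-convex maximization," in *European Symposium on Algorithms*, 2006, pp. 552–563.

[3] E. Nikolova, "Approximation algorithms for reliable stochastic combinatorial optimization," in *APPROX/RANDOM*, 2010, pp. 338–351.

[4] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," in *IEEE Symposium on Foundations of Computer Science*, 2019. arXiv:1811.05115.

[5] J. A. Kelner and E. Nikolova, "On the hardness and smoothed complexity of quasi-concave minimization," in *IEEE Symposium on Foundations of Computer Science*, 2007.

[6] H. Röglin and S.-H. Teng, "Smoothed analysis of multiobjective optimization," in *IEEE Symposium on Foundations of Computer Science*, 2009.

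[7] T. Brunsch and H. Röglin, "Improved smoothed analysis of multiobjective optimization," *Journal of the ACM*, vol. 62, no. 1, 2015.

[8] S. Lim, C. Sommer, E. Nikolova, and D. Rus, "Practical route planning under delay uncertainty: Stochastic shortest path queries," in *Robotics: Science and Systems*, 2012.

[9] H. Ishii, S. Shiode, T. Nishida, and Y. Namasuya, "Stochastic spanning tree problem," *Discrete Applied Mathematics*, vol. 3, no. 4, pp. 263–273, 1981.

[10] S. Lim, H. Balakrishnan, D. Gifford, S. Madden, and D. Rus, "Stochastic motion planning and applications to traffic," *International Journal of Robotics Research*, vol. 30, no. 6, 2011.

[11] R. Horst and H. Tuy, *Global Optimization: Deterministic Approaches*, 3rd ed. Springer, 1996.

[12] S. A. Piyavskii, "An algorithm for finding the absolute extremum of a function," *USSR Computational Mathematics and Mathematical Physics*, vol. 12, no. 4, 1972.

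[13] P. Hansen, B. Jaumard, and S.-H. Lu, "On the number of iterations of Piyavskii's global optimization algorithm," *Mathematics of Operations Research*, vol. 16, no. 2, 1991.

[14] C. Daskalakis, I. Diakonikolas, and M. Yannakakis, "How good is the chord algorithm?" *SIAM Journal on Computing*, vol. 45, no. 3, 2016.

[15] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publications Mathématiques de l'IHÉS*, vol. 81, 1995.

[16] A. Frieze and G. B. Sorkin, "The probabilistic relationship between the assignment and asymmetric traveling salesman problems," *SIAM Journal on Computing*, vol. 36, no. 5, 2007.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.
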